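\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\usepackage[ruled,linesnumbered]{algorithm2e}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\prob}{\textsc{EqCenter}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}

\title{Second-Closest Centers Are Fair: \\ A Short Proof for $\alpha$-Equitable $k$-Center}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In $\alpha$-Equitable $k$-Center, the distance from a point to its assigned center may exceed that of similar points by a factor of at most $\alpha$. Chakrabarti, Dickerson, Esmaeili, Srinivasan and Tsepenekas introduced this problem, and showed that for $\alpha \geq 2$ one can efficiently find a feasible solution of cost at most $5\max\{R^*, R_m\}$. Here $R^*$ is the optimal cost and $R_m$ is the largest distance between similar points. We give a short, self-contained proof of their theorem, for both of their fairness constraints. In place of their point types, assignment rules and case analysis, we use a single rule: in any component of the threshold graph that needs more than one center, every point goes to its \emph{second-closest} center. Fairness then follows from the triangle inequality. We also shorten the proofs of their Price of Fairness bounds, and give a five-point instance that is infeasible for every $\alpha < 2$.
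\end{abstract}

\section{Introduction}\label{sec:intro}

A center-based clustering of a metric space $(\cC, d)$ consists of a few centers $S \subseteq \cC$, together with a map $\phi: \cC \to S$ that tells each point which center serves it. The smaller $d(j,\phi(j))$ is, the better $j$ is served. When the points are people, they may also compare their service with that of their peers. For instance, if a town assigns households to clinics, a family may accept a long trip, yet object when its neighbors are given a much shorter one.

Chakrabarti, Dickerson, Esmaeili, Srinivasan and Tsepenekas \cite{CDEST} expressed this concern as a constraint on $k$-center, and their main theorem is an approximation algorithm for the resulting problem. The obstacle is that closest-center assignment is unfair. It does give nearby points distances that are close additively, but these distances drop to zero at the centers, so their ratios are unbounded. Our starting point is that the distance to the \emph{second}-closest center varies just as slowly, and stays away from zero when the centers are well separated. This leads to a much shorter proof of the theorem.

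\subsection{Formal problem definitions}\label{sec:def}

We use the model of \cite{CDEST}. An instance consists of a finite metric space $(\cC,d)$, a positive integer $k$, a number $\alpha \geq 1$, and a \emph{similarity set} $\cS_j \subseteq \cC$ for each $j \in \cC$. A \emph{solution} is a pair $(S,\phi)$ with $S \subseteq \cC$ and $\phi: \cC \to S$. A center need not be assigned to itself. When $\phi$ is clear from the context we write $f(j) = d(j,\phi(j))$, and we call $\max_j f(j)$ the \emph{cost}. There are two fairness constraints, each imposed on all $j$ with $\cS_j \neq \emptyset$.
\begin{itemize}
    \item \textbf{Per-Point Fairness ($PP$):}
    \begin{align}
        f(j) \leq \alpha \cdot \min_{j' \in \cS_j} f(j'). \label{cons:PP}
    \end{align}
    \item \textbf{Aggregate Fairness ($AG$):}
    \begin{align}
        f(j) \leq \frac{\alpha}{|\cS_j|} \sum_{j' \in \cS_j} f(j'). \label{cons:AG}
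    \end{align}
\end{itemize}
In \prob-PP an assignment is \emph{fair} if it satisfies (\ref{cons:PP}), and in \prob-AG if it satisfies (\ref{cons:AG}). Note that (\ref{cons:PP}) implies (\ref{cons:AG}). A solution is \emph{feasible} if it is fair and $|S| \leq k$, and $R^*$ denotes the least cost of a feasible solution. As in \cite{CDEST} we take $k \geq 2$, since for $k=1$ all solutions can be enumerated.

\subsubsection{The structure of the similarity sets}\label{sec:asm}

Let $R_m = \max\{d(j,j') : j \in \cC,\ j' \in \cS_j\}$, with $R_m = 0$ if all similarity sets are empty. Let $R^*_{unf} \leq R^*$ be the least cost of a solution with at most $k$ centers, fair or not. Following \cite{Brubach}, it is assumed in \cite{CDEST} that $R_m \leq \psi R^*_{unf}$ for a constant $\psi$. Our proofs allow arbitrary similarity sets, and the assumption serves only to turn the bounds below into approximation ratios.

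\subsection{Our contributions and discussion of our results}\label{sec:contr}

Our main contribution, given in Section \ref{sec:alg}, is a new proof of the following theorem.\footnote{Statement numbers in \cite{CDEST} refer to the arXiv version.}

\begin{theorem}[{\cite[Theorem 1.5]{CDEST}}]\label{thm:main}
There is a polynomial-time algorithm that, given an instance of \prob-PP or \prob-AG with $\alpha \geq 2$, returns a feasible solution of cost at most $5\max\{R^*, R_m\}$.
\end{theorem}

When $R_m \leq \psi R^*_{unf}$, this is a $5\max\{1,\psi\}$-approximation.

The proof in \cite{CDEST}, which is the only earlier one we know of, divides the centers into isolated and non-isolated ones, and proves a separation lemma so that the two kinds can be treated independently. It then divides the points covered by non-isolated centers into two types, and assigns them by three different rules. Fairness is verified pair by pair in five cases, four of which split further.

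Our proof consists of three short lemmas (Lemmas \ref{lem:second}, \ref{lem:cost} and \ref{lem:count}). We work in the connected components of the threshold graph, which are separated by definition. In each component, either one center suffices or all points go to their second-closest center. There are no point types, and the whole fairness analysis is the few lines that prove Lemma \ref{lem:second}.

Several ingredients come from \cite{CDEST}: choosing centers at distances between $2R$ and $3R$ for a guessed radius $R$, testing whether one center suffices, falling back on a farthest pair, and counting centers against the optimum. In hindsight, Cases (A) and (C) of their Algorithm 3, and the assignment in their Lemma 2.2, already select a second-closest center. What we add is that this rule can be used throughout, and analyzed without asking which centers two similar points have in common.

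We also simplify two other parts of \cite{CDEST}. First, the hypothesis $\alpha \geq 2$ is shown there to be necessary by a case analysis on cycles whose length grows as $\alpha$ approaches $2$. In Section \ref{sec:str} we show that one small instance is enough.

\begin{theorem}\label{thm:lb}
There is an instance with five points, $k=2$ and $R_m = R^*_{unf}$ on which both \prob-PP and \prob-AG are infeasible for every $\alpha < 2$.
\end{theorem}

Second, the \emph{Price of Fairness (PoF)} $R^*/R^*_{unf}$ is unbounded in general \cite[Theorem 1.4]{CDEST}, but that paper gives two settings in which the cost can be compared with $R^*_{unf}$. We recover both in Section \ref{sec:PoF}.

\begin{theorem}[{\cite[Theorem 1.6]{CDEST}}]\label{thm:pof-1}
For $\alpha \geq 2$, one can find in polynomial time a solution that has at most $2k$ centers, satisfies (\ref{cons:PP}) and (\ref{cons:AG}), and costs at most $5\max\{R^*_{unf}, R_m\}$.
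\end{theorem}

\begin{theorem}[{cf.\ \cite[Theorem 1.7]{CDEST}}]\label{thm:pof-2}
Let $\alpha \geq 2$, and suppose that for some $R_d \geq 0$ we have $\cS_j = \{y \in \cC : d(j,y) \leq R_d\}$ for all $j$. Then one can find in polynomial time a feasible solution to \prob-AG of cost at most $5\max\{R^*_{unf}, R_m\}$.
\end{theorem}

\subsection{Related work}\label{sec:rel}

Fair clustering was first studied for demographic groups \cite{Chierichetti}. The model considered here belongs instead to individual fairness in the sense of \cite{Dwork}, which asks that similar individuals be treated similarly. Other clustering models of this kind ask that nearby points be likely to share a cluster, or have similar distributions over centers \cite{Brubach, Anderson}. A different individual notion gives each point a radius within which it must find a center \cite{Jung}.

Without fairness constraints, $k$-center has a $2$-approximation \cite{Gonzalez, HS85}. Guessing the radius, and bounding the optimal number of centers from below by a separated set, is the method of Hochbaum and Shmoys \cite{HS85, HS86}. Growing such a set three hops at a time inside each component of the threshold graph is due to Khuller and Sussmann \cite{KS}, who used it for capacitated $k$-center.

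The distance to the second-closest center is also a familiar quantity. It is the objective in fault-tolerant $k$-center when each point requires two centers \cite{CGR, KPS}. In mesh generation it is the local feature size of a point set, and the fact that it is $1$-Lipschitz is standard there \cite{Ruppert}. We reprove that fact in the course of Lemma \ref{lem:second}.

\section{Structural properties of the problem}\label{sec:str}

We begin with the lower bound on $\alpha$, which is independent of the rest of the paper.

\begin{proof}[Proof of Theorem \ref{thm:lb}]
Let $\cC = \mathbb{Z}_5$ with the shortest-path metric of the $5$-cycle, let $k=2$, and let $\cS_j = \{j+1\}$. Then $R_m = R^*_{unf} = 1$, and both constraints read $f(j) \leq \alpha f(j+1)$. All distances lie in $\{0,1,2\}$, so for $\alpha < 2$ this forces $f(j) \leq f(j+1)$. Going around the cycle, $f$ must equal a constant $t$. But each center has at most two points at distance exactly $t$ from it, so two centers serve at most four of the five points.\footnote{Similarity in this instance is not symmetric, which the model permits. The larger instances of \cite{CDEST} are symmetric.}
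\end{proof}

We now turn to $\alpha \geq 2$. Let $S \subseteq K \subseteq \cC$ with $|S| \geq 2$. In the \emph{second-closest assignment} of $K$ to $S$, each $j \in K$ lists the centers of $S$ by increasing distance from $j$, breaking ties arbitrarily, and is assigned to the second one. (A center comes first on its own list.) Of any two centers at most one is first on the list, and so
\begin{align}
    f(j) \leq \max\{d(j,c),\, d(j,c')\} \quad \text{for all distinct } c, c' \in S. \label{eq:two}
\end{align}

\begin{lemma}\label{lem:second}
Let $K \subseteq \cC$ have diameter $D$, and let $R \geq 0$. Suppose that $S \subseteq K$ has at least two points, and that any two of them are at distance at least $\min\{2R, D\}$. Then the second-closest assignment of $K$ to $S$ satisfies $f(j) \leq 2f(j')$ for all $j,j' \in K$ with $d(j,j') \leq R$.
\end{lemma}

\begin{proof}
Let $c,c'$ be the first two centers on the list of $j'$. Both are within $f(j')$ of $j'$, and hence
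\[
    \min\{2R, D\} \leq d(c,c') \leq 2f(j').
\]
If $D \leq 2f(j')$ we are done, because $f(j) \leq D$. Otherwise $R \leq f(j')$, and (\ref{eq:two}) together with the triangle inequality gives $f(j) \leq d(j,j') + f(j') \leq R + f(j') \leq 2f(j')$.
\end{proof}

In particular, $R^*$ is well-defined for $\alpha \geq 2$.

\begin{corollary}[{\cite[Theorem 1.3]{CDEST}}]\label{cor:feas}
If $\alpha \geq 2$, then both problems have a feasible solution.
\end{corollary}

\begin{proof}
This is clear if $|\cC| = 1$. Otherwise, apply Lemma \ref{lem:second} with $K = \cC$, with $R = D$, and with $S$ a pair of points at distance $D$.
\end{proof}

\section{Approximation algorithms for \prob-PP and \prob-AG}\label{sec:alg}

Fix an instance of either problem with $\alpha \geq 2$, and a guess $R \geq R_m$ for the radius. The \emph{threshold graph} $G_R$ has vertex set $\cC$, and joins two points when their distance is at most $R$. Since $R \geq R_m$, each set $\cS_j$ lies in the connected component of $j$. Thus an assignment is fair if and only if it is fair on every component.

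We run Algorithm \ref{alg} on each component $K$, and take the union of the results. Below, $d(x,S)$ stands for $\min_{c \in S} d(x,c)$.

\begin{algorithm}[ht]
\DontPrintSemicolon
If for some $c \in K$ assigning all of $K$ to $c$ is fair and costs at most $5R$, return $S_K = \{c\}$ with that assignment.\label{line:one}\;
Choose $a,b \in K$ maximizing $d(a,b)$, and set $S_K \gets \{a\}$.\;
While some $x \in K$ has $2R < d(x,S_K) \leq 3R$, add one such $x$ to $S_K$.\label{line:grow}\;
If $S_K = \{a\}$, add $b$ to $S_K$.\;
Return $S_K$ with the second-closest assignment of $K$ to $S_K$.\;
\caption{Serving a component $K$ of $G_R$}\label{alg}
\end{algorithm}

\begin{lemma}\label{lem:cost}
Algorithm \ref{alg} returns a fair assignment of $K$ whose cost is at most $5R$.
\end{lemma}

\begin{proof}
We may assume that the test in line \ref{line:one} fails. A one-point component passes that test, so $a \neq b$. The final set $S_K$ is then either the farthest pair $\{a,b\}$, or a set of at least two points at pairwise distances greater than $2R$. Lemma \ref{lem:second} applies to both. Since $R \geq R_m$ and $\alpha \geq 2$, it gives (\ref{cons:PP}), and therefore also (\ref{cons:AG}).

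For the cost, consider $S_K$ at the end of line \ref{line:grow}. Every point of $K$ is within $2R$ of this set. Otherwise, follow a path in $G_R$ from $a$ to a point that is not, and let $x$ be the first point on it with $d(x,S_K) > 2R$. Its predecessor shows that $d(x,S_K) \leq 3R$, so the loop would not have ended.

If $S_K = \{a\}$ at this moment, then $K$ has diameter $d(a,b) \leq 2R$, which bounds the cost. If not, every center has another center within $3R$: each added center is within $3R$ of an earlier one, and the first added center is within $3R$ of $a$. Hence each $j \in K$ has one center within $2R$ and a different one within $5R$, and (\ref{eq:two}) gives $f(j) \leq 5R$.
\end{proof}

It remains to count the centers.

\begin{lemma}\label{lem:count}
Let $(T,\tau)$ be any solution of cost at most $R$, and let $m_K = |T \cap K|$. Then $m_K \geq 1$ and $|S_K| \leq \max\{2, m_K\}$. If $\tau$ is fair, then $|S_K| \leq m_K$.
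\end{lemma}

\begin{proof}
Since $d(j,\tau(j)) \leq R$ for all $j$, the map $\tau$ sends $K$ into $T \cap K$, and so $m_K \geq 1$. If $|S_K| > 2$, then the points of $S_K$ are pairwise more than $2R$ apart. No two of them can share a center under $\tau$, and thus $|S_K| \leq m_K$. This proves the first bound, and also the second when $m_K \geq 2$. If $m_K = 1$ and $\tau$ is fair, then the only point of $T \cap K$ passes the test in line \ref{line:one}, so $|S_K| = 1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Try the values $R \in \{d(x,y) : x,y \in \cC\}$ with $R \geq R_m$ in increasing order, and return the first solution that has at most $k$ centers. There are at most $|\cC|^2$ guesses, and each takes $O(|\cC|^3)$ time. One of the candidates is $R = \max\{R^*,R_m\}$. For it, Lemma \ref{lem:count} applied to an optimal feasible solution gives $\sum_K |S_K| \leq \sum_K m_K \leq k$. The search therefore stops at this guess or earlier, and by Lemma \ref{lem:cost} its output is fair and costs at most $5\max\{R^*,R_m\}$.
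\end{proof}

\subsection{Cases with bounded PoF}\label{sec:PoF}

We use the same search, but now examine the guess $R = \max\{R^*_{unf}, R_m\}$, and apply Lemma \ref{lem:count} to an optimal solution $(T,\tau)$ of ordinary $k$-center. By Lemma \ref{lem:cost}, it suffices to bound the number of centers opened for this guess.

\begin{proof}[Proof of Theorem \ref{thm:pof-1}]
Run the search for \prob-PP, accepting up to $2k$ centers. The guess above is accepted, because $\sum_K |S_K| \leq \sum_K \max\{2,m_K\} \leq 2\sum_K m_K \leq 2k$.
\end{proof}

For Theorem \ref{thm:pof-2} we follow \cite{CDEST} in looking for a center that satisfies (\ref{eq:median}) below. They obtain one by ruling out cycles in an auxiliary digraph, while we obtain it by minimizing a potential.

\begin{proof}[Proof of Theorem \ref{thm:pof-2}]
Run the search for \prob-AG. We show that $|S_K| \leq m_K$ for every component $K$. By Lemma \ref{lem:count} we may assume that $m_K = 1$, in which case $K$ has diameter at most $2R$. Let $c$ minimize
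\[
    \Phi(x) = \sum_{y \in \cC} \max\{0,\, R_d - d(x,y)\}
\]
over $x \in K$. For every $j \in K$ we have
\[
    \sum_{y \in \cS_j} \big(R_d - d(c,y)\big) \leq \Phi(c) \leq \Phi(j) = \sum_{y \in \cS_j} \big(R_d - d(j,y)\big),
\]
and therefore
\begin{align}
    \sum_{y \in \cS_j} d(j,y) \leq \sum_{y \in \cS_j} d(c,y). \label{eq:median}
\end{align}
The triangle inequality now gives $|\cS_j|\, d(j,c) \leq \sum_{y \in \cS_j} \big(d(j,y) + d(y,c)\big) \leq 2\sum_{y \in \cS_j} d(y,c)$. Hence $c$ passes the test in line \ref{line:one}, and $|S_K| = 1$.
\end{proof}

Finally, we comment on the hypothesis of Theorem \ref{thm:pof-2}. In \cite{CDEST} it is phrased as $\max_{j' \in \cS_j} d(j,j') = R_d$ for all $j$, but the proof there treats each $\cS_j$ as the entire ball of radius $R_d$ around $j$. We have made this explicit, because equal radii alone do not suffice: the four-point instances with unbounded PoF in \cite[Theorem 2.4]{CDEST} have equal radii.

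\end{document}
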